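\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\lwce}{\mathrm{lwce}}
\newcommand{\gwce}{\mathrm{gwce}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Near-Optimality of Tuned Regularization in Hilbert Spaces\\ with Any Number of Fidelity Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart and Hengartner showed that constrained regularization is a locally optimal recovery method for an intersection of two hyperellipsoids when an orthogonality condition holds, and they applied this to learning from two fidelity levels.
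This article treats any finite number of hyperellipsoids in a real Hilbert space, under the usual nondegeneracy assumption and with no orthogonality condition.
For Hilbert-valued linear quantities of interest, the infimum of the local worst-case error over the regularization parameters is at most $2/\sqrt3\approx1.155$ times the Chebyshev radius.
This is the best constant valid for all numbers of hyperellipsoids, or of fidelity levels, and three of them can already force a factor above $1.146$.
With data-dependent parameters, the same factor holds in the global setting, where it is again sharp over all intersections of hyperellipsoids.
For a quantity of interest of rank $d$, the factor $2-1/d$ holds in every norm, so nothing is lost for linear functionals.
The bounds come from a fixed-point theorem that locates the regularizers. They establish the existence of good parameters, not a fast way to compute them.
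\end{abstract}

\section{Introduction}

An expensive simulation code often comes with a hierarchy of cheaper and less accurate versions, and one would like to build a surrogate for the expensive code from runs of all of them.
Foucart and Hengartner \cite{FH} proposed to assess such surrogates by their worst-case errors, following the theory of Optimal Recovery \cite{MR}.
In the Hilbert version of their model, the codes are represented by elements $f_0,\ldots,f_T$ of a Hilbert space, with $f_0$ the most accurate one. The available information is
\begin{equation}\label{MF}
\|P_0f_0\|\le\eps_0,\qquad \|P_t(f_{t-1}-f_t)\|\le\eps_t\quad(1\le t\le T),\qquad \La_tf_t=y_t\quad(0\le t\le T),
\end{equation}
where the $P_t$ and $\La_t$ are linear maps.
A natural surrogate is the component $f_0^\tau$ of the constrained regularizer
\begin{equation}\label{MFreg}
[f_0^\tau;\ldots;f_T^\tau]:=\argmin_{f_0,\ldots,f_T}\Big[\tau_0\|P_0f_0\|^2+\sum_{t=1}^T\tau_t\|P_t(f_{t-1}-f_t)\|^2\Big]\quad\mbox{s.to }\La_tf_t=y_t\mbox{ for all }t.
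\end{equation}
How much is lost by using only surrogates of this form?

Apart from the global estimation of linear functionals, the answers in \cite{FH} concern $T=1$.
There, nothing is lost in the global setting.
In the local setting, where the data are fixed, nothing is lost provided that an orthogonality condition holds.
This condition is verified in \cite{FH} when $\ker(\La_0)\subseteq\ker(P_1)$ or $\ker(\La_0)\subseteq\ker(\La_1)$.
Under either inclusion, however, the low-fidelity data do not narrow down the possible $f_0$, as will be seen in Section \ref{SecMF}.
For $T\ge2$, the S-procedure behind the global result is no longer exact.

We remove both the orthogonality condition and the restriction on $T$, and we determine what this costs.
For errors measured in a Hilbert norm, well-tuned regularization loses less than $15.5\%$, whatever the number of levels, the dimension, and the observation maps.
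The exact worst-case loss over all $T$ is the factor $2/\sqrt3$.
We work with a general intersection of hyperellipsoids, so the upper bounds also apply in the following two contexts.

\textit{Multispace approximability.}
The unknown is assumed to be $\eps_t$-close to each of several subspaces.
The algorithms of \cite{BCDDPW} for this model are near-optimal within a factor two.

\textit{Entrywise bounded observation errors.}
The unknown lies in one hyperellipsoid and each of $m$ observations has its own error bound.
The pair formed by the unknown and the error vector then lies in $m+1$ hyperellipsoids, and the regularizers are penalized weighted least-squares estimators.

\section{Preliminaries, Problem Statement, and Overview of Results}\label{SecPrelim}

All spaces are real and all linear maps are bounded.
Let $F$ be a Hilbert space, let $R_0,\ldots,R_T$ map $F$ into Hilbert spaces, and let $\La:F\to\bR^m$ be the observation map, with null space $\cN$.
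We assume throughout that there is $\delta>0$ with
\begin{equation}\label{Coer}
\sum_{t=0}^T\|R_th\|^2\ge\delta\|h\|^2\qquad\mbox{for all }h\in\cN.
\end{equation}
For $T=1$, this is the nondegeneracy assumption of \cite{FH}.
The model set and the set of elements consistent with data $y\in\La(\cK)$ are
$$
\cK:=\{f\in F:\|R_tf\|\le1\mbox{ for all }t\},\qquad \cK_y:=\{f\in\cK:\La f=y\}.
$$
The set $\cK_y$ is closed, convex, and bounded by \eqref{Coer}, hence weakly compact.
Given a linear quantity of interest $Q$ from $F$ into a normed space $Z$, the local and global worst-case errors are
$$
\lwce_y(z):=\sup_{f\in\cK_y}\|Qf-z\|,\qquad
\gwce(\Delta):=\sup_{f\in\cK}\|Qf-\Delta(\La f)\|=\sup_{y\in\La(\cK)}\lwce_y(\Delta(y)).
$$
The function $\lwce_y$ is convex and $1$-Lipschitz.
Its infimum $\rho(y)$ is the Chebyshev radius of $Q(\cK_y)$.
The infimum of $\gwce$ over all maps $\Delta$ is the radius of information $r=\sup_y\rho(y)$.

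Let $\cS:=\{\tau\in(0,\infty)^{T+1}:\sum_t\tau_t=1\}$. For $\tau\in\cS$, the constrained regularizer is
$$
f^\tau=f^\tau(y):=\argmin_{f\in F}\;\sum_{t=0}^T\tau_t\|R_tf\|^2\qquad\mbox{s.to }\La f=y.
$$
We compare $\rho(y)$ and $r$ with
$$
\rho_\reg(y):=\inf_{\tau\in\cS}\lwce_y(Qf^\tau),\qquad r_\reg:=\sup_{y\in\La(\cK)}\rho_\reg(y).
$$
Thus $r_\reg$ is the infimum of $\gwce$ over the maps $y\mapsto Qf^{\tau(y)}(y)$ with data-dependent parameters.

The closest earlier result is \cite[Theorem 5]{FH}, which builds on \cite{BE,FL1,FL2}.
For $T=1$ and a Hilbert space $Z$, it places $\rho_\reg(y)$ between $\rho(y)$ and a semidefinite-programming bound, and it identifies an orthogonality condition under which the three quantities agree.
For two ellipsoids in finite dimensions, the Chebyshev center can also be computed in polynomial time \cite{CXGY}.
For many ellipsoids, the problem is NP-hard even in the case of balls, where the approximation bound of \cite{XYW} depends on the instance.
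The semidefinite estimator of \cite{EBT} is consistent with model and data, and every consistent estimator is within a factor two of optimal.
To our knowledge, no smaller factor has been established for regularization with arbitrarily many hyperellipsoids.
In the global setting, a fixed parameter is optimal when $T=1$ \cite{FL3}, while the guarantees known for linear maps deteriorate logarithmically as $T$ grows \cite{NRT,JN}.

Our first result (Section \ref{SecLocal}) is geometric and involves no quantity of interest.
If a convex subset of $\cK_y$ contains, for every $f\in\cK_y$, the midpoint of some segment of $\cK_y$ issuing from $f$, then regularizers come arbitrarily close to this subset.
All of our upper bounds are obtained by choosing the subset suitably.

Our main result (Section \ref{SecCheb}) bounds $\rho_\reg$ from above in terms of $\rho$. For every $T$ and every Hilbert space $Z$,
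$$
\rho(y)\le\rho_\reg(y)\le\frac2{\sqrt3}\,\rho(y).
$$
The best constant for $T+1$ hyperellipsoids exceeds $1.146$ for each $T\ge2$ and tends to $2/\sqrt3$ as $T\to\infty$.
In particular, an exact extension of \cite[Theorem 5]{FH} to these situations is impossible without further hypotheses.
The theorem also covers non-Hilbert spaces $Z$, with a factor depending on the asymmetry of $Q(\cK_y)$.

The global setting comes next (Section \ref{SecGlobal}).
For Hilbert spaces $Z$, we show that $r_\reg\le(2/\sqrt3)\,r$ and that the constant is again sharp over all $T$.
We also compute exactly, in any norm, the worst-case error of regularization tuned by an oracle.
Finally (Section \ref{SecMF}), we return to the model \eqref{MF} and show that its chain structure does not lower the sharp local constant.

\section{Localization of Constrained Regularizers}\label{SecLocal}

This section proves the tool on which the upper bounds rest.
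To allow for an induction, we replace $\{f:\La f=y\}$ by an arbitrary closed affine subspace $\cA$ of $F$, whose direction space $\cN$ satisfies \eqref{Coer}.
We write $K:=\{f\in\cA:\|R_tf\|\le1\mbox{ for all }t\}$ and, for nonnegative weights $\tau$,
$$
\langle f,g\rangle_\tau:=\sum_t\tau_t\langle R_tf,R_tg\rangle,\qquad |f|_\tau^2:=\langle f,f\rangle_\tau .
$$
Let $R_{t,\cN}$ be the restriction of $R_t$ to $\cN$.
For $\tau\in\cS$, the operator $A_\tau:=\sum_t\tau_tR_{t,\cN}^*R_{t,\cN}$ is invertible on $\cN$ by \eqref{Coer}.
The minimizer of $|\cdot|_\tau$ over $\cA$ is $f^\tau=a-A_\tau^{-1}\sum_t\tau_tR_{t,\cN}^*R_ta$, for any $a\in\cA$.
It depends continuously on $\tau\in\cS$ and satisfies $\langle f^\tau,h\rangle_\tau=0$ for all $h\in\cN$, so that
\begin{equation}\label{Pyth}
|f|_\tau^2=|f^\tau|_\tau^2+|f-f^\tau|_\tau^2\qquad\mbox{for all }f\in\cA.
\end{equation}

\begin{thm}\label{ThmLoc}
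Suppose that $K$ is nonempty, and let $\cB$ be a convex subset of $K$ such that
\begin{equation}\label{Mid}
\mbox{for every }f\in K,\mbox{ there is }g\in K\mbox{ with }\frac{f+g}2\in\cB .
\end{equation}
Then $\inf_{\tau\in\cS}\dist(f^\tau,\cB)=0$.
\end{thm}

We isolate the topological step as a lemma.
It is a variant of the classical existence theorem for equilibrium prices under Walras' law, and its proof uses the standard fixed-point map of that theory, see \cite{Bor}.

\begin{lem}\label{LemEq}
Let $\varphi_0,\ldots,\varphi_T:\cS\to[0,\infty)$ be continuous functions with $\sum_t\tau_t\varphi_t(\tau)=1$ for all $\tau\in\cS$.
For every $\eta\in(0,1)$, there is $\tau\in\cS$ such that $\varphi_t(\tau)\le1/(1-\eta)$ for all $t$.
\end{lem}

\begin{proof}
For $\pi$ in the closed simplex $\overline\cS$, define $\tau\in\cS$ by $\tau_t=(1-\eta)\pi_t+\eta/(T+1)$, and set
$$
\omega_t(\pi):=(1-\eta)\varphi_t(\tau)+\frac\eta{T+1}\sum_s\varphi_s(\tau)-1.
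$$
Then $\sum_t\pi_t\omega_t(\pi)=\sum_t\tau_t\varphi_t(\tau)-1=0$.
Write $\omega_t^+=\max\{\omega_t,0\}$.
By Brouwer's theorem, the continuous self-map $\pi\mapsto\big((\pi_t+\omega_t^+)/(1+\sum_s\omega_s^+)\big)_t$ of $\overline\cS$ has a fixed point, at which $\omega_t^+=\pi_t\sum_s\omega_s^+$ for all $t$.
Multiplying by $\omega_t$ and summing gives $\sum_t(\omega_t^+)^2=0$.
Thus $\omega_t\le0$ for all $t$, and $(1-\eta)\varphi_t(\tau)\le1$ follows because the $\varphi_s$ are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLoc}]
Since $K$ is closed, we may replace $\cB$ by its closure. We argue by induction on the number of maps $R_t$. The induction hypothesis is needed only at the end of the second case, which is not reached when there is a single map.

\medskip\noindent\textit{First case: some $f^\circ\in\cA$ satisfies $\nu_0:=\max_t\|R_tf^\circ\|<1$.}
Suppose, for a contradiction, that $\dist(f^\tau,\cB)\ge d>0$ for all $\tau\in\cS$.
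Let $u^\tau\in\cN$ be the difference between $f^\tau$ and its metric projection onto $\cB$.
It depends continuously on $\tau$ and satisfies
\begin{equation}\label{Proj}
\|u^\tau\|\ge d,\qquad\langle u^\tau,f^\tau-b\rangle\ge\|u^\tau\|^2\quad\mbox{for all }b\in\cB.
\end{equation}
As $|f^\tau|_\tau\le|f^\circ|_\tau<1$, there is a unique positive multiple $h^\tau$ of $A_\tau^{-1}u^\tau$ with $|h^\tau|_\tau^2=1-|f^\tau|_\tau^2$.
It is also continuous in $\tau$.

On $\cN$, the functional $\langle u^\tau,\cdot\rangle$ is a positive multiple of $\langle h^\tau,\cdot\rangle_\tau$.
Moreover, \eqref{Pyth} gives $|f^\tau-g|_\tau\le|h^\tau|_\tau$ for every $g\in K$.
The Cauchy--Schwarz inequality therefore yields
$$
\langle u^\tau,f^\tau-g\rangle\le\langle u^\tau,h^\tau\rangle\qquad\mbox{for all }g\in K.
$$
Given $f\in K$, choose $g$ as in \eqref{Mid}. Using \eqref{Proj} with $b=(f+g)/2$, we obtain
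$$
2\|u^\tau\|^2\le\langle u^\tau,f^\tau-f\rangle+\langle u^\tau,f^\tau-g\rangle\le\langle u^\tau,f^\tau+h^\tau-f\rangle .
$$
Consequently,
\begin{equation}\label{Far}
\dist(f^\tau+h^\tau,K)\ge2d\qquad\mbox{for all }\tau\in\cS.
\end{equation}

On the other hand, \eqref{Pyth} shows that the functions $\varphi_t(\tau):=\|R_t(f^\tau+h^\tau)\|^2$ satisfy $\sum_t\tau_t\varphi_t(\tau)=1$.
By Lemma \ref{LemEq}, for every $\nu>1$ there is $\tau\in\cS$ such that $x:=f^\tau+h^\tau$ satisfies $\|R_tx\|\le\nu$ for all $t$.
With $\theta:=(\nu-1)/(\nu-\nu_0)$, the element $(1-\theta)x+\theta f^\circ$ belongs to $K$. In view of \eqref{Coer},
$$
\dist(x,K)\le\theta\|x-f^\circ\|\le\frac{\nu-1}{\nu-\nu_0}\,(\nu+1)\sqrt{\frac{T+1}\delta}.
$$
This contradicts \eqref{Far} when $\nu$ is close to $1$.

\medskip\noindent\textit{Second case: no such $f^\circ$ exists.}
The convex set of all $v\in\bR^{T+1}$ that dominate $(\|R_tf\|^2)_t$ for some $f\in\cA$ is then disjoint from $(-\infty,1)^{T+1}$.
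Separating the two sets gives $\pi\in\overline\cS$ with $|f|_\pi\ge1$ for all $f\in\cA$.
Fix $\bar f\in K$. It minimizes $|\cdot|_\pi$ over $\cA$, so
\begin{equation}\label{Pyth2}
|f|_\pi^2=1+|f-\bar f|_\pi^2\qquad\mbox{for all }f\in\cA.
\end{equation}
Let $I$ be the support of $\pi$ and let $\cA':=\{f\in\cA:R_tf=R_t\bar f\mbox{ for all }t\in I\}$.
By \eqref{Pyth2},
$$
K=\{f\in\cA':\|R_tf\|\le1\mbox{ for all }t\notin I\}.
$$
If $I$ contains every index, then $\pi\in\cS$ and $\cB=K=\{f^\pi\}$, and we are done.

Otherwise, the maps $R_t$, $t\notin I$, satisfy \eqref{Coer} on the direction space of $\cA'$.
For positive weights $\sigma$ on the complement of $I$, summing to one, let $g^\sigma$ minimize $|\cdot|_\sigma$ over $\cA'$.
The induction hypothesis gives $\inf_\sigma\dist(g^\sigma,\cB)=0$.
It remains to show that each $g=g^\sigma$ is a limit of regularizers $f^\tau$.
This is the usual convergence argument for Tikhonov regularization, see \cite{EHN}, which we include.

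For $\mu>0$, let $f_\mu:=f^\tau$ with $\tau=(\pi+\mu\sigma)/(1+\mu)\in\cS$.
Comparing $f_\mu$ with $g$ and using \eqref{Pyth2} gives
$$
|f_\mu-g|_\pi^2+\mu|f_\mu|_\sigma^2\le\mu|g|_\sigma^2.
$$
Thus $|f_\mu|_\sigma\le|g|_\sigma$, and $|f_\mu-g|_\pi\to0$ as $\mu\to0$.
By \eqref{Coer}, the $f_\mu$ remain bounded.
Any weak cluster point lies in $\cA'$ and has $|\cdot|_\sigma$ at most $|g|_\sigma$, so it equals $g$.
Hence $f_\mu\to g$ weakly, and
$$
|f_\mu-g|_\sigma^2\le2|g|_\sigma^2-2\langle f_\mu,g\rangle_\sigma\to0.
$$
A last application of \eqref{Coer} gives $\|f_\mu-g\|\to0$.
\end{proof}

\section{Chebyshev Radius for the Intersection of Many Hyperellipsoids}\label{SecCheb}

We return to the setting of Section \ref{SecPrelim}.
The main theorem has three parts. The first concerns Hilbert norms, the second concerns arbitrary norms, and the third shows that the first is sharp.

\begin{thm}\label{ThmMain}
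Assume \eqref{Coer}, let $y\in\La(\cK)$, and set $\cC:=Q(\cK_y)$.

\noindent(i) If $Z$ is a Hilbert space, then
$$
\rho(y)\le\rho_\reg(y)\le\frac2{\sqrt3}\,\rho(y).
$$

\noindent(ii) If $Z$ is any normed space, and if $z_0\in\cC$ and $s\ge1$ satisfy $z_0-\cC\subseteq s(\cC-z_0)$, then
$$
\rho_\reg(y)\le\Big(2-\frac1s\Big)\rho(y).
$$
In particular, $\rho_\reg(y)\le(2-1/d)\rho(y)$ if $Q$ has rank $d\ge1$. Moreover, $\rho_\reg(y)=\rho(y)$ if $Q$ is a linear functional or if $\cC$ has a center of symmetry.

\noindent(iii) For every $T\ge2$, there is an instance with $T+1$ hyperellipsoids, $F=\bR^3$, and $Z=\bR^2$ Euclidean, such that $\rho(y)>0$ and
$$
\frac{\rho_\reg(y)}{\rho(y)}\ge c_T:=\max\Big\{1.146,\ \frac2{\sqrt3}\cos\Big(\frac\pi{2T+2}\Big)\Big\}.
$$
Hence no constant smaller than $2/\sqrt3$ makes (i) true for all $T$.
\end{thm}

The parts are proved one at a time. The constant in the first part originates in the following observation.

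\begin{lem}\label{LemHalf}
Let $\cC$ be a closed convex subset of a Hilbert space with $0\in\cC$ and $\|c\|\le\rho$ for all $c\in\cC$.
For every $x\in\cC$, there is $b\in\cC$ such that $z:=(x+b)/2$ satisfies $\|c-z\|\le2\rho/\sqrt3$ for all $c\in\cC$.
\end{lem}

\begin{proof}
Let $z=(x+b)/2$ be the element of least norm in $(x+\cC)/2$.
For every $c\in\cC$, we then have $\langle z,c-b\rangle\ge0$, so that
$$
\langle z,c\rangle\ge\langle z,2z-x\rangle\ge2\|z\|^2-\rho\|z\|.
$$
It follows that
$$
\|c-z\|^2\le\rho^2+2\rho\|z\|-3\|z\|^2=\frac43\rho^2-3\Big(\|z\|-\frac\rho3\Big)^2\le\frac43\rho^2.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}, Part (i)]
The left inequality holds by definition.
The set $\cC$ is convex and weakly compact.
The convex, continuous, and coercive function $\lwce_y$ has a minimizer $z^*$.
We may take $z^*\in\cC$, since projecting onto $\cC$ does not increase the distance to any point of $\cC$.
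Consider the convex set
$$
\cB:=\big\{f\in\cK_y:\lwce_y(Qf)\le2\rho(y)/\sqrt3\big\}.
$$
Given $f\in\cK_y$, apply Lemma \ref{LemHalf} to $\cC-z^*$ and $x=Qf-z^*$.
It provides $g\in\cK_y$ with $(f+g)/2\in\cB$.
By Theorem \ref{ThmLoc}, regularizers come arbitrarily close to $\cB$.
The conclusion follows because $f\mapsto\lwce_y(Qf)$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}, Part (ii)]
Set $\theta:=(s-1)/(2s)$ and
$$
\cB:=\{f\in\cK_y:Qf\in(1-\theta)z_0+\theta\,\cC\}.
$$
For $x\in\cC$, the point $x':=z_0-(x-z_0)/s$ lies in $\cC$ and $(x+x')/2=(1-\theta)z_0+\theta x$.
Thus the convex set $\cB$ satisfies \eqref{Mid}.

Let $D\le2\rho(y)$ be the diameter of $\cC$.
From $x-x'=(1+1/s)(x-z_0)$, we get $\lwce_y(z_0)\le sD/(s+1)$.
We also have $\lwce_y\le D$ on $\cC$.
By convexity, every $f\in\cB$ satisfies
$$
\lwce_y(Qf)\le\frac{s+1}{2s}\cdot\frac{sD}{s+1}+\frac{s-1}{2s}D=\Big(2-\frac1s\Big)\frac D2\le\Big(2-\frac1s\Big)\rho(y),
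$$
and Theorem \ref{ThmLoc} concludes as before.

If $\cC$ has a center of symmetry, then $s=1$ is admissible.
If $Q$ has rank $d$, then $\cC$ is a compact convex set of dimension at most $d$.
The Minkowski--Radon theorem (see \cite{Gru}) states that such a set satisfies $z_0-\cC\subseteq d(\cC-z_0)$, where $z_0$ is its centroid within its affine hull. So $s=d$ is admissible.
\end{proof}

The examples for the third part share the following data:
\begin{equation}\label{Plane}
F=\bR^3,\qquad f=(v,p,w),\qquad\La f=v,\qquad Qf=(\sqrt2\,p,\,w),\qquad y=1.
\end{equation}
They are built from a class of quadratic functions that keeps all regularizers on one side of a line.

\begin{lem}\label{LemPlane}
In the setting \eqref{Plane}, suppose that \eqref{Coer} holds and that, for every $t$,
$$
\|R_t(1,p,w)\|^2-1=\alpha_t(p^2-p)+2\beta_tpw+\gamma_t(w^2-1)
$$
for some real numbers $\alpha_t,\beta_t,\gamma_t$. Then $\rho_\reg(1)\ge\sqrt{3/2}$.
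\end{lem}

\begin{proof}
The regularizer $f^\tau=(1,p^\tau,w^\tau)$ minimizes a function of the same form, whose coefficients $\alpha,\beta,\gamma$ are the $\tau$-averages of $\alpha_t,\beta_t,\gamma_t$.
Its quadratic part is positive definite by \eqref{Coer}.
Setting the gradient to zero gives
$$
p^\tau=\frac{\alpha\gamma}{2(\alpha\gamma-\beta^2)}\ge\frac12 .
$$
Both points $(1,0,\pm1)$ belong to $\cK_1$. Hence $\lwce_1(Qf^\tau)^2\ge2(p^\tau)^2+(|w^\tau|+1)^2\ge3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}, Part (iii)]
We give one example for each term in the definition of $c_T$.

\medskip\noindent\textit{First example.}
For $t=0,\ldots,T$, let $\theta_t:=t\pi/(T+1)$ and
\begin{equation}\label{Ex}
R_t(v,p,w):=\Big(\big(v-\tfrac43p\big)\cos\theta_t,\ \ \tfrac{\sqrt8}3\,p\cos\theta_t+w\sin\theta_t\Big)\in\bR^2.
\end{equation}
When $v=0$, the condition $R_0f=0$ forces $p=0$, and $R_1f=0$ then forces $w=0$. So \eqref{Coer} holds.
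Expanding the square shows that Lemma \ref{LemPlane} applies, with
$$
\alpha_t=\tfrac83\cos^2\theta_t,\qquad\beta_t=\tfrac{\sqrt8}3\cos\theta_t\sin\theta_t,\qquad\gamma_t=\sin^2\theta_t.
$$
With the unit vector $e:=(-1/3,\sqrt8/3)$ and the point $z^*:=(\sqrt2/4,0)$, we have
$$
\langle e,R_tf\rangle=\frac{4p-v}3\cos\theta_t+\frac{\sqrt8}3w\sin\theta_t=\frac{\sqrt8}3\big\langle Qf-vz^*,(\cos\theta_t,\sin\theta_t)\big\rangle .
$$
The left-hand side is at most one in absolute value when $f\in\cK$.
Every nonzero planar vector makes an angle of at most $\pi/(2T+2)$ with one of the vectors $\pm(\cos\theta_t,\sin\theta_t)$. Therefore
\begin{equation}\label{ExBound}
\|Qf-(\La f)z^*\|\le\frac3{\sqrt8\,\cos(\pi/(2T+2))}\qquad\mbox{for all }f\in\cK.
\end{equation}
The right-hand side bounds $\rho(1)$, which is positive since $(1,0,\pm1)\in\cK_1$.
As $\sqrt{3/2}\cdot\sqrt8/3=2/\sqrt3$, the ratio $\rho_\reg(1)/\rho(1)$ is at least $(2/\sqrt3)\cos(\pi/(2T+2))$.

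\medskip\noindent\textit{Second example.}
For $a\in\{0,\pm1/2\}$ and $\kappa\ge0$, let
$$
q_a^\kappa(p,w):=p^2-p+2apw+(a^2+\kappa)(w^2-1).
$$
For $\kappa>0$, this function has a positive definite quadratic part and a negative minimum.
It is thus a positive multiple of $\|L_a(p,w)-b_a\|^2-1$ for some invertible $2\times2$ matrix $L_a$ and some $b_a\in\bR^2$.
Take the three maps $(v,p,w)\mapsto L_a(p,w)-vb_a$ as the $R_t$, repeating one of them if $T>2$.
Lemma \ref{LemPlane} applies again.

Every $(1,p,w)\in\cK_1$ satisfies $q_a^0(p,w)\le\kappa$ for the three values of $a$.
As $\kappa\downarrow0$, the compact sets defined by these inequalities decrease to
$$
E:=\{(p,w):0\le p\le1,\ (p\pm w/2)^2\le p+1/4\}.
$$
For $(p,w)\in E$, put $\xi:=\sqrt{p+1/4}\in[1/2,\sqrt5/2]$. Then
$$
w^2\le4(\xi-p)^2=1-p+4p(1-\xi)^2.
$$
The quantity $4(1-\xi)^2-2(1-p)=6\xi^2-8\xi+3/2$ is convex in $\xi$. Its values at the endpoints are $-1$ and $9-4\sqrt5$, both below $1/16$.
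Hence $w^2\le1+\frac{17}{16}p-2p^2$, that is,
$$
2\Big(p-\frac{17}{64}\Big)^2+w^2\le\frac{2337}{2048}\qquad\mbox{on }E.
$$
It follows that $\limsup_{\kappa\to0}\rho(1)^2\le2337/2048$.
Since $(3/2)(2048/2337)>1.314>1.146^2$, the ratio $\rho_\reg(1)/\rho(1)$ exceeds $1.146$ for small $\kappa>0$.
\end{proof}

\begin{rk}
We add three comments on the scope of Theorem \ref{ThmMain}.
\begin{enumerate}[a)]
\item The sets $\cB$ used above lie in $\cK_y$, so the near-optimal regularizers can be taken arbitrarily close to consistent elements.
Suppose that each $R_t$ is bounded below on $\cN$. Then $f^\tau$ extends continuously to the compact simplex $\overline\cS$, and the bounds in (i) and (ii) are met by a consistent regularizer with $\tau\in\overline\cS$.

\item Parts (i) and (iii) confine the best constant to $[1.146,1.155]$ for each $T\ge2$. We make no sharpness claim for $T=1$, nor for Part (ii) when $s>1$.

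\item The theorem concerns the best parameter, which need not be the one returned by the semidefinite program of \cite{FH}.
It reduces the search for a near-optimal estimate to a $T$-dimensional simplex, but it does not give an efficient way to carry out this search.
When the orthogonality condition of \cite{FH} holds, that article remains the stronger result, since it computes an exactly optimal parameter.
\end{enumerate}
\end{rk}

\section{Globally Near-Optimal Recovery in Hilbert Spaces}\label{SecGlobal}

We now let the data vary.
The natural benchmark, besides $r$, is
$$
r_0:=\sup\{\|Qh\|:h\in\cK\cap\cN\}.
$$
It satisfies $r_0=\rho(0)\le r$, because $\cK\cap\cN$ is symmetric.
For $T=1$ and a Hilbert space $Z$, a single parameter, possibly on the boundary of $\cS$, achieves the error $r_0$ for all $f\in\cK$ \cite[Theorem 1]{FL3}.
For larger $T$, the next theorem describes what is achievable when the parameter depends on the data, and when it depends on the unknown itself.

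\begin{thm}\label{ThmGlobal}
Assume \eqref{Coer}.

\noindent(i) If $Z$ is a Hilbert space, then $r\le r_\reg\le(2/\sqrt3)\,r$.
For every $T\ge2$, there is an instance with $T+1$ hyperellipsoids and $r_\reg\ge(2/\sqrt3)\cos(\pi/(2T+2))\,r>0$. So the constant is the best one valid for all $T$.

\noindent(ii) If $Z$ is any normed space, then
$$
\sup_{f\in\cK}\ \inf_{\tau\in\cS}\ \|Qf-Qf^\tau(\La f)\|=r_0.
$$
\end{thm}

\begin{proof}
The two inequalities in (i) follow from Theorem \ref{ThmMain}(i) by taking suprema over $y$.
For the instance \eqref{Plane}, \eqref{Ex}, Lemma \ref{LemPlane} gives $r_\reg\ge\rho_\reg(1)\ge\sqrt{3/2}$.
The bound \eqref{ExBound} holds on all of $\cK$, so it bounds the global worst-case error of the map $y\mapsto yz^*$, and hence $r$. This proves (i).

For (ii), fix $f\in\cK$ and let $y=\La f$.
The convex set $\cB:=(f+\cK_y)/2$ satisfies \eqref{Mid}, since $f$ can serve as the partner of every element of $\cK_y$.
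For $b=(f+g)/2\in\cB$, the difference $f-b=(f-g)/2$ lies in $\cK\cap\cN$, so $\|Qf-Qb\|\le r_0$.
Theorem \ref{ThmLoc} then gives $\inf_\tau\|Qf-Qf^\tau(y)\|\le r_0$.
Conversely, if $f\in\cK\cap\cN$, then $f^\tau(\La f)=0$ for all $\tau$, so the supremum is at least $r_0$.
\end{proof}

\section{Near-Optimal Recovery with Many Fidelity Levels}\label{SecMF}

We finally consider the model \eqref{MF} on a Hilbert space $F$, with radii $\eps_t>0$, Hilbert-valued maps $P_t$, and observation maps $\La_t:F\to\bR^{m_t}$.
The quantity to estimate is $Qf_0$.
The worst-case errors are now suprema over the tuples $(f_0,\ldots,f_T)$ allowed by \eqref{MF}, and $\rho(y)$ and $r$ are defined accordingly.
The nondegeneracy assumption is that, for some $\delta>0$,
\begin{equation}\label{CoerMF}
\|P_0h_0\|^2+\sum_{t=1}^T\|P_t(h_{t-1}-h_t)\|^2\ge\delta\sum_{t=0}^T\|h_t\|^2\qquad\mbox{whenever }h_t\in\ker(\La_t)\mbox{ for all }t.
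\end{equation}
For instance, it holds for all observation maps when every $P_t$ is the identity.

\begin{thm}\label{ThmMF}
Assume \eqref{CoerMF}.
Let $c=2/\sqrt3$ if $Z$ is a Hilbert space, or let $c=2-1/d$ if $Z$ is a normed space and $Q$ has rank $d\ge1$.
For every $\eta>0$, there is a rule $y\mapsto\tau(y)\in\cS$ such that the map $\Delta(y):=Qf_0^{\tau(y)}$ defined by \eqref{MFreg} satisfies
$$
\lwce_y(\Delta(y))\le c\,\rho(y)+\eta\quad\mbox{for all $y$ compatible with the model},\qquad\gwce(\Delta)\le c\,r+\eta .
$$
For Hilbert spaces $Z$ and $T\ge2$, the local bound fails in general with any constant smaller than the number $c_T$ of Theorem \ref{ThmMain}(iii).
In particular, $2/\sqrt3$ is the best local constant valid for all numbers of levels.
\end{thm}

In \eqref{MF}, each constraint links only two consecutive levels, which might be expected to lower the constant.
The following lemma shows that it does not.

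\begin{lem}\label{LemEmb}
Consider an instance of Section \ref{SecPrelim} with maps $R_t:F'\to Y_t$, $t=0,\ldots,T$, between finite-dimensional spaces, and with data $y$ such that $\rho(y)>0$.
For every $c<\rho_\reg(y)/\rho(y)$, there is a finite-dimensional instance of \eqref{MF} with $T+1$ levels and the same space $Z$, satisfying \eqref{CoerMF}, in which the corresponding ratio exceeds $c$ for some data.
\end{lem}

\begin{proof}
Let $F:=F'\times Y_1\times\cdots\times Y_T$, with elements $f=(x,b_1,\ldots,b_T)$, and let the new quantity of interest be $f\mapsto Qx$.
Take all $\eps_t=1$, and set
$$
P_0f:=R_0x,\qquad\La_0f:=(\La x,\,b_1-R_1x,\ldots,b_T-R_Tx),\qquad y_0:=(y,0,\ldots,0).
$$
Fix $M\ge1$. For $t\ge1$, set $\La_tf:=b_t$ and $y_t:=0$. Let $P_t:F\to F$ leave the block $b_t$ unchanged and multiply all other blocks, including $x$, by $M$.

We use $f_0$ and $g_s:=f_{s-1}-f_s$, $s=1,\ldots,T$, as variables, and we write $g_{s,t}$ for the $Y_t$-block of $g_s$.
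The data constraints then read
\begin{equation}\label{Chain}
f_0=(x,R_1x,\ldots,R_Tx),\qquad\La x=y,\qquad\sum_{s=1}^tg_{s,t}=R_tx\quad(1\le t\le T).
\end{equation}
For zero data, the vanishing of all penalties forces $g_s=0$ for all $s$, then $R_tx=0$ for all $t$, and so $x=0$ by \eqref{Coer}.
As the dimension is finite, \eqref{CoerMF} holds.

Let $X_M$ be the set of $x$ that arise from consistent tuples.
Choosing $g_{t,t}=R_tx$ and all other blocks of the $g_s$ equal to zero shows that $\cK_y\subseteq X_M$.
Conversely, \eqref{Chain} shows that every $x\in X_M$ satisfies $\La x=y$ and $\|R_tx\|\le1+T/M$ for all $t$.
These conditions define compact sets that decrease to $\cK_y$ as $M\to\infty$.
So the Chebyshev radius of $Q(X_M)$ tends to $\rho(y)$.

Finally, minimize the objective of \eqref{MFreg} over the $g_s$ subject to \eqref{Chain}, with $x$ fixed.
The problem separates over the blocks, and its value is $\sum_t\tau_t'\|R_tx\|^2$, where
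$$
\tau_0':=\tau_0,\qquad\tau_t':=\Big(\frac1{\tau_t}+\sum_{s=1}^{t-1}\frac1{M^2\tau_s}\Big)^{-1}>0\quad(1\le t\le T).
$$
Hence the $x$-block of every $f_0^\tau$ is a regularizer of the original instance.
Since $\cK_y\subseteq X_M$, its local worst-case error in the new instance is at least $\rho_\reg(y)$.
Taking $M$ large finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMF}]
As in \cite{FH}, we regard $f=[f_0;\ldots;f_T]$ as a single element of $F^{T+1}$. Set
$$
R_0f:=\frac{P_0f_0}{\eps_0},\qquad R_tf:=\frac{P_t(f_{t-1}-f_t)}{\eps_t}\quad(t\ge1),\qquad\La f:=[\La_0f_0;\ldots;\La_Tf_T],
$$
and take $f\mapsto Qf_0$ as the quantity of interest.
Then \eqref{CoerMF} implies \eqref{Coer}.
The regularizers \eqref{MFreg} are those of Section \ref{SecPrelim}, since rescaling the weights by $\eps_t^2$ and renormalizing is a bijection of $\cS$.
Parts (i) and (ii) of Theorem \ref{ThmMain} give the local bound for each $y$, and the global bound follows by taking the supremum over $y$.
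The sharpness assertion follows from Theorem \ref{ThmMain}(iii) and Lemma \ref{LemEmb}.
\end{proof}

\begin{rk}
We close by relating Theorem \ref{ThmMF} to the two-level results.
\begin{enumerate}[a)]
\item Suppose that $T=1$ and that $\ker(\La_0)\subseteq\ker(P_1)$ or $\ker(\La_0)\subseteq\ker(\La_1)$, as in \cite[Theorem 8]{FH}.
Let $(f_0,f_1)$ be consistent, and let $h\in\ker(\La_0)$ satisfy $\|P_0(f_0+h)\|\le\eps_0$.
Then $(f_0+h,f_1)$ is consistent under the first inclusion, and $(f_0+h,f_1+h)$ is consistent under the second.
So the possible high-fidelity elements form the set $\{f_0:\|P_0f_0\|\le\eps_0,\ \La_0f_0=y_0\}$, which does not involve $y_1$.
This set is symmetric about a minimizer of $\|P_0f_0\|$ over it, so Theorem \ref{ThmMain}(ii) gives $\rho_\reg(y)=\rho(y)$ in every norm.
Theorem \ref{ThmMF} needs no such inclusion, and it covers the usual design where the high-fidelity runs are a subset of the low-fidelity runs.

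\item Taking $d=1$ covers the prediction of $f_0$ at a point in a reproducing kernel Hilbert space.
If the parameter may depend on the point and on the data, then regularization comes arbitrarily close to the locally optimal prediction, for any number of levels.

\item The global constant $2/\sqrt3$ is sharp for general intersections of hyperellipsoids by Theorem \ref{ThmGlobal}.
Lemma \ref{LemEmb} does not transfer this fact, because its construction introduces additional data vectors.
We do not know the best global constant for the model \eqref{MF} when $T\ge2$.
\end{enumerate}
\end{rk}

\end{document}
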